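# k-Means Clustering of Sparsely Known Data Beyond Bounded Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Hamm, Korchemna, Okrasa and Simonov proved that k-means clustering of an incomplete $n\times d$ matrix over a bounded domain $D$ is fixed-parameter tractable in the treewidth $w$ of the graph of known entries. We lift the restriction on the domain. For arbitrary real or integer data, we compute a $(1+\varepsilon)$-approximation deterministically in time $(k/\varepsilon)^{O(kw)}(n+d)$ after sorting the entries. Neither the error nor the parameter $k$ can be dropped unless P = NP; in particular, the exact real-valued problem is NP-hard already for $k=w=2$. For fixed $k$ and pathwidth, in contrast, we solve it exactly in quasi-polynomial time. For bounded domains, we lower the parameter dependence from $|D|^{|D|^{O(w)}}$ to $|D|^{O(|D|^w)}$ and give a reduction from satisfiability that matches this exponent for every fixed $D$.

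## 1. Introduction

In k-means clustering, the rows of a matrix are to be represented by $k$ centers with the least possible squared error. The problem is NP-hard for two centers (Aloise et al., 2009) and for two columns (Mahajan et al., 2012), but polynomial when both numbers are fixed (Inaba et al., 1994).

In MEANS CLUSTERING WITH MISSING ENTRIES (MCME), only some entries are known, and only those contribute to the error. Approximation schemes exist when each row misses few entries (Eiben et al., 2021; Braverman et al., 2021). Ganian et al. (2022) studied the opposite regime through the *incidence graph*, in which each known entry joins its row to its column. Let $w$ be the treewidth of this graph. Their main theorem solves MCME over a bounded domain $D$ in time $|D|^{|D|^{O(w)}}(n+d)$, by way of an algorithm with running time $|D|^{O(kw)}(n+d)$. For real data they need more restrictive parameters: the primal treewidth or the local feedback edge number.

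Soheil et al. (2025) later adapted this approach to binary k-center. Bai et al. (2026) proved that k-means on complete matrices is W[1]-hard in $d$ for every fixed $k\ge2$, and hence so is real-valued MCME in $w$. These results leave open whether real-valued MCME has a fixed-parameter approximation scheme, and whether it is polynomial for fixed $k$ and $w$.

**Contribution.** We answer both questions. We begin by sharpening the bounded-domain theorem itself.

**Result 1:** Bounded-domain MCME can be solved in time $|D|^{O(|D|^w)}(n+d)$.

Even with an optimal tree-decomposition, the earlier proof gives only $|D|^{O(w^2|D|^{w+1})}(n+d)$. For fixed $D$, an exponent $o(|D|^w)$ would yield a subexponential algorithm for CNF-SAT with unrestricted clause width.

Our main result makes the running time independent of the domain. Let $N$ be the number of known entries.

**Result 2:** Over the reals, or over an integer range of any size, MCME can be $(1+\varepsilon)$-approximated deterministically in time $(k/\varepsilon)^{O(kw)}(n+d)+O(N\log N)$.

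The key is a set of $O(k/\varepsilon^2)$ values per column that serves *all* partitions of the rows at once. By comparison, the centroid sets of Matoušek (2000) grow with the number of points, and the randomized lists of Bhattacharya et al. (2018) are exponential in $k/\varepsilon$.

Unlike Result 1, Result 2 treats $k$ as a parameter and allows an error. Both concessions are necessary.

**Result 3:** At incidence treewidth 2, real-valued MCME is NP-hard for every fixed $k\ge2$. If $k$ is part of the input, it is NP-hard to approximate within any factor.

The case $k=1$ is trivial, and forests are polynomial by Ganian et al. (2022, Theorem 6). Result 3 therefore completes the classification for all fixed pairs $(k,w)$. Its first part is unlikely to extend to bounded pathwidth.

**Result 4:** For fixed $k$ and incidence pathwidth, real-valued MCME can be solved exactly in quasi-polynomial time.

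## 2. Preliminaries

**Problem Formulation.** We write $[k]=\{1,\dots,k\}$. An instance consists of a matrix $A\in D^{n\times d}$, a mask $W\in\{0,1\}^{n\times d}$ and an integer $k$. The incidence graph $G_I$ has the rows and columns as vertices, and an edge $vc$ whenever $W[v,c]=1$. We assume that it has no isolated vertices and set $w=\mathrm{tw}(G_I)\ge1$. Only the $N\le w(n+d)$ known entries are stored.

A *solution* is an assignment $\varphi$ of the rows to $[k]$ together with a matrix of centers $Y\in D^{k\times d}$. Its cost is
$$\sum_{vc\in E(G_I)}\bigl(A[v,c]-Y[\varphi(v),c]\bigr)^2 .$$
The decision version asks whether the optimum is at most a given integer $\ell$. In BOUNDED-DOMAIN MCME we have $D=\{0,\dots,s-1\}$ for a fixed $s\ge2$. In REAL-VALUED MCME we have $D=\mathbb R$, and inputs are rationals written in binary. Running times count elementary operations on numbers of polynomial bit length. Throughout, $0<\varepsilon\le1/2$.

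**Means.** For a nonempty multiset $P$ of reals, let $\mu(P)$ be its mean and let $\Delta(P)=\sum_{x\in P}(x-\mu(P))^2$. For every $y$,
$$\sum_{x\in P}(x-y)^2=\Delta(P)+|P|\,(\mu(P)-y)^2. \tag{1}$$
In particular, $\Delta$ is superadditive on disjoint unions.

**Treewidth.** We use nice tree-decompositions, with leaf, introduce, forget and join nodes and an empty root bag. One of width $w$ can be found in time $2^{O(w^3)}(n+d)$ (Bodlaender, 1996), and one of width at most $5w+4$ in time $2^{O(w)}(n+d)$ (Bodlaender et al., 2016). A path-decomposition of optimal width $p$ can be found in time $2^{p^{O(1)}}(n+d)$ (Bodlaender, 1996; Bodlaender & Kloks, 1996).

## 3. Solving Bounded-Domain MCME Faster

We keep the two-case plan of Ganian et al. (2022): dynamic programming when $k$ is small, and a zero-cost solution when $k$ is large. The first lemma is their dynamic program, run up to renaming of clusters and with a separate domain for each column.

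**Lemma 1.** *Suppose we are given a nice tree-decomposition of $G_I$ of width $q$, and for each column $c$ a nonempty set $S_c$ of at most $s$ numbers, where $s\ge2$. A cheapest solution with $Y[i,c]\in S_c$ for all $i,c$ can be found in time*
$$\binom{k+s^{q+1}}{k}\,(ks)^{O(q)}\,(n+d).$$

*Proof.* A *snapshot* at a node $t$ assigns the rows in the bag to clusters. It also gives each cluster a *pattern*, namely its center coordinates in the columns of the bag. The record $\mathcal R_t$ maps a snapshot to the least cost of extending it to the subinstance induced by the bags at and below $t$. The separation property of bags gives the following recurrences.

- At a leaf, the value is 0.
- At an introduce node, it is the child's value on the restricted snapshot, plus the cost of the entries joining the new vertex to the bag.
- At a forget node, it is the least value of a child snapshot that restricts to the given one.
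- At a join node, it is the sum of the children's values, minus the cost of the entries inside the bag.

Each record is invariant under permutations of $[k]$, so we store one value per orbit. Sorting the clusters by pattern, and then by their sets of bag rows, gives a canonical representative. There are at most $\binom{k+s^{q+1}}{k}$ multisets of $k$ patterns, and each gives at most $k^{q+1}$ orbits.

At introduce and join nodes, each orbit needs at most two lookups. At a forget node, we scan the child's representatives and update the orbit of each restriction. Every such step takes time polynomial in $k$, $q$ and $\log s$. To recover a solution, we descend from the root and permute each stored minimizer so that it agrees with the snapshot chosen above it. □

Ganian et al. showed that $(w+1)|D|^{w+1}$ clusters always suffice for cost zero. We determine the exact number.

**Lemma 2.** *Suppose each column has at most $s\ge2$ distinct known values. Given a nice tree-decomposition of $G_I$ of width $q$ with $k\ge s^q$, a solution of cost zero can be found in time $s^{O(q)}(n+d)$.*

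*Proof.* We use exactly $s^q$ centers. In each column, encode the known values by distinct elements of $\mathbb Z_s$; unused elements are decoded arbitrarily.

Let $H$ be the graph joining any two vertices that share a bag. Process the vertices in the order in which a top-down traversal meets their forget nodes. The earlier $H$-neighbors of a vertex form the bag of its forget node, so they are a clique of size at most $q$. On the processed vertices we maintain three invariants.

1. Rows adjacent in $H$ lie in different clusters.
2. On any set of at most $q$ columns that are pairwise adjacent in $H$, all patterns occur equally often among the centers.
3. Every known entry has cost zero.

Suppose the next vertex $u$ has $r$ rows and $j$ columns as earlier neighbors, so $r+j\le q$. Each pattern on these $j$ columns is shared by a class of $s^{q-j}$ centers.

**$u$ is a row.** Choose a pattern that agrees with the known entries of $u$. Its class has $s^{q-j}\ge2^r>r$ centers. Assign $u$ to one that none of the $r$ rows uses.

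**$u$ is a column and $j<q$.** Split each class into $s$ equal parts, one for each value in column $u$. The $r$ rows lie in distinct clusters, so their known entries prescribe values for at most $r$ centers, without conflict. Each part has size $s^{q-j-1}\ge q-j\ge r$, so the split can respect these prescriptions. All patterns on the $j+1$ columns now occur equally often, and the same follows for each subset of them.

**$u$ is a column and $j=q$.** Then $r=0$. Give each center the sum, in $\mathbb Z_s$, of its values in the $q$ columns. Any $q$ of the resulting $q+1$ coordinates determine the remaining one. Hence every pattern on any $q$ of them occurs exactly once.

The invariants are preserved in each case. □

The bound $s^w$ is sharp. The complete $s^w\times w$ matrix with all rows distinct has incidence treewidth $w$ and needs $s^w$ centers for cost zero.

**Theorem 3.** BOUNDED-DOMAIN MCME *can be solved in time $|D|^{O(|D|^w)}(n+d)$.*

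*Proof.* Let $s=|D|$ and compute a decomposition of width $w$. If $k\ge s^w$, apply Lemma 2. Otherwise apply Lemma 1 with $S_c=D$, where
$$\binom{k+s^{w+1}}{k}\le\binom{(s+1)s^w}{s^w}\le\bigl(e(s+1)\bigr)^{s^w}.$$
This bound absorbs the factors $2^{O(w^3)}$ and $(ks)^{O(w)}=s^{O(w^2)}$. □

The next reduction shows what a further improvement would entail.

**Theorem 4.** *Given a CNF formula with $\nu\ge1$ variables and integers $s\ge2$, $q\ge1$ with $s^q\ge2\nu+1$, one can construct an instance with entries in $\{0,\dots,s-1\}$ and $w\le q+1$ whose optimum is zero if and only if the formula is satisfiable. This holds over $\{0,\dots,s-1\}$ and over $\mathbb R$. The construction takes time polynomial in $q$, $\log s$ and the length of the formula.*

*Proof.* We first use the standard translation to set splitting. The ground set consists of the literals and an extra element $\bot$. The sets are $\{x,\bar x\}$ for each variable $x$, and $C\cup\{\bot\}$ for each clause $C$. Reading the color of $\bot$ as "false", the formula is satisfiable exactly when some 2-coloring leaves no set monochromatic.

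Let $k=2\nu+1$, and give the elements distinct addresses in $\{0,\dots,s-1\}^q$. Create a set $C_0$ of $q$ address columns, a color column $c^*$, and a column $c_F$ for each set $F$. The rows and their known entries are as follows.

- For each element $u$ and set $F$, a row holds the address of $u$ in $C_0$. In $c_F$ it holds 1 if $u\in F$ and 0 otherwise.
- For each set $F$ and $b\in\{0,1\}$, a row holds 1 in $c_F$ and $b$ in $c^*$.

The rows of the first kind can all have cost zero exactly when there is one center per element, carrying its address and its membership vector. The rows of the second kind can then all have cost zero exactly when each $F$ contains both an element with value 0 and an element with value 1 in $c^*$. This proves the equivalence.

For the width, arrange the bags $C_0\cup\{c^*,c_F\}$ in a path. For each row known in $c_F$, attach to the bag of $F$ a bag containing that row and its known columns. All bags have at most $q+2$ vertices. □

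For fixed $s$ and the least admissible $q$, we have $s^w=O(\nu)$. A running time of $2^{o(|D|^w)}N^{O(1)}$ would thus solve CNF-SAT with unrestricted clause width in time $2^{o(\nu)}$ times a polynomial. A running time of $2^{2^{o(w)}}N^{O(1)}$ would solve every NP problem in time $2^{L^{o(1)}}$ on inputs of length $L$. We state these implications directly because a refutation of the Exponential Time Hypothesis has been announced (see Bai et al., 2026, Section 1.2).

Taking $q=1$ and $s=2\nu+1$ gives the second part of Result 3.

**Corollary 5.** *With $k$ in the input,* REAL-VALUED MCME *is NP-hard to approximate within any factor, even for $w\le2$.*

## 4. Handling Unbounded Domains with Treewidth

This section proves our main algorithmic result.

**Theorem 6.** *Let $D=\mathbb R$, or let $D=\{0,\dots,s-1\}$ with $s$ part of the input. A solution of cost at most $1+\varepsilon$ times the optimum can be found deterministically in time $(k/\varepsilon)^{O(kw)}(n+d)+O(N\log N)$.*

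We will give each column a small domain. The clusters depend on all columns together, so they may interleave arbitrarily within one column. The domain must therefore work for every partition. We start by cutting the line into batches of small error, as in the coresets of Har-Peled and Kushal (2007).

**Lemma 7.** *Given a multiset $X$ of $m\ge1$ reals, one can compute in time $O(m\log m+km+k/\varepsilon^2)$ a set $S\subseteq[\min X,\max X]$ of size $O(k/\varepsilon^2)$ such that every partition $\mathcal P$ of $X$ into at most $k$ nonempty parts satisfies*
$$\sum_{P\in\mathcal P}|P|\operatorname{dist}(\mu(P),S)^2\le\varepsilon\sum_{P\in\mathcal P}\Delta(P).$$

*Proof.* Sort $X$, and let $\Phi$ be the minimum of $\sum_{P\in\mathcal P}\Delta(P)$ over these partitions. It is attained by at most $k$ runs of consecutive elements, and it can be computed in time $O(km)$ (Wu, 1991; see Grønlund et al., 2017). Set $\tau=\varepsilon\Phi/(6k)$ and $L=\lceil8/\varepsilon\rceil$.

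Scan $X$ from left to right and cut it into *batches*, extending each batch $G$ as long as $\Delta(G)\le\tau$. The minimum, mean and maximum of each batch are *anchors*. Divide each interval between consecutive distinct anchors into $L$ equal parts. Let $S$ consist of the anchors and all division points.

**Size of $S$.** Group the batches into disjoint consecutive pairs, leaving at most one over. The union of each pair has $\Delta>\tau$. At most $k-1$ pairs straddle a boundary between the optimal runs. By superadditivity, the $\Delta$-values of the other pairs sum to at most $\Phi$. There are thus none of them if $\Phi=0$, and at most $6k/\varepsilon$ otherwise. Hence there are $O(k/\varepsilon)$ anchors, and $|S|=O(k/\varepsilon^2)$.

**Error of one part.** Fix a nonempty $P\subseteq X$ and write $p=|P|$ and $\mu=\mu(P)$. We claim that
$$p\operatorname{dist}(\mu,S)^2\le\tfrac{\varepsilon}{2}\Delta(P)+3\tau. \tag{2}$$
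We may assume that $\alpha<\mu<\beta$ for consecutive anchors $\alpha,\beta$. If $X$ has points in $(\alpha,\beta)$, they all belong to one batch, whose mean is $\alpha$ or $\beta$. By symmetry, assume it is $\alpha$.

Move all points of $P\cap(\alpha,\beta)$ down to $\alpha$. Call the resulting multiset $P'$ and its mean $\mu'$, so $\mu'\le\mu$. The squared displacements sum to at most $\tau$. The Cauchy–Schwarz inequality and (1) give
$$p(\mu-\mu')^2\le\tau,\qquad \Delta(P')\le\sum_{x\in P'}(x-\mu)^2\le2\Delta(P)+2\tau.$$
If $\mu'\le\alpha$, then $p(\mu-\alpha)^2\le\tau$, and (2) holds.

Otherwise $\mu'\in(\alpha,\beta)$, while no point of $P'$ lies in this interval. The identity behind the Bhatia–Davis variance bound gives
$$0\le\sum_{x\in P'}(x-\alpha)(x-\beta)=\Delta(P')-p(\mu'-\alpha)(\beta-\mu').$$
The distance from $\mu'$ to $S$ is at most the smaller of $\mu'-\alpha$ and $\beta-\mu'$. It is also at most $(\beta-\alpha)/(2L)$, which is at most $1/L$ times the larger. Multiplying these bounds yields $p\operatorname{dist}(\mu',S)^2\le\Delta(P')/L$. Consequently
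$$p\operatorname{dist}(\mu,S)^2\le2\tau+\frac{2\Delta(P')}{L}\le2\tau+\frac{4(\Delta(P)+\tau)}{L},$$
which implies (2).

Finally, sum (2) over the parts and use $3k\tau=\frac\varepsilon2\Phi\le\frac\varepsilon2\sum_{P}\Delta(P)$. □

*Proof of Theorem 6.* Apply Lemma 7 to the known values of each column $c$, obtaining $S_c$. If $D=\mathbb R$, let $S'_c=S_c$. Otherwise let $S'_c=\{\lfloor y\rfloor,\lceil y\rceil:y\in S_c\}\subseteq D$. In both cases, every real $\mu$ satisfies
$$\operatorname{dist}(\mu,S'_c)^2\le\operatorname{dist}(\mu,D)^2+\operatorname{dist}(\mu,S_c)^2. \tag{3}$$
To see this in the integer case, let $y\in S_c$ be nearest to $\mu$. If $\lfloor y\rfloor\le\mu\le\lceil y\rceil$, one of the two roundings is an integer nearest to $\mu$. Otherwise one of them lies between $y$ and $\mu$.

Take an optimal assignment. It partitions the known values of each column $c$ into at most $k$ parts. For each part $P$, use the element of $S'_c$ nearest to $\mu(P)$ as the center coordinate. By (1) and (3), the cost of $P$ exceeds its optimal cost by at most $|P|\operatorname{dist}(\mu(P),S_c)^2$. By Lemma 7, the cost of each column grows by a factor of at most $1+\varepsilon$.

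It therefore suffices to apply Lemma 1 to the sets $S'_c$ and a decomposition of width $O(w)$. Since $\binom{k+a}{k}\le(a+1)^k$, this takes time $(k/\varepsilon)^{O(kw)}(n+d)$. □

For data such as ratings, real centers can be allowed without making $k$ a parameter.

**Corollary 8.** *If every column has at most $s\ge2$ distinct known values,* REAL-VALUED MCME *can be $(1+\varepsilon)$-approximated in time $(1/\varepsilon)^{s^{O(w)}}(n+d)$ for every $k$.*

*Proof.* Compute a decomposition of width $q=O(w)$. Use Lemma 2 if $k\ge s^q$, and Theorem 6 otherwise. Sorting now takes time $O(N\log s)$. □

The exponent of $1/\varepsilon$ in Theorem 6 cannot be made constant unless FPT = W[1]. Indeed, 2-means is W[1]-hard in $d$ for complete integer matrices with entries polynomial in $n$ (Bai et al., 2026, Theorem 3). There $w\le d$, and the cost of each partition is a polynomially bounded fraction with denominator at most $n^2$. An inverse-polynomial $\varepsilon$ therefore yields an optimal partition.

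## 5. Hardness for Two Clusters and Treewidth Two

We next show that the error in Theorem 6 is unavoidable, even if the degree of the polynomial may depend on $k$ and $w$.

**Theorem 9.** *For every fixed $k\ge2$,* REAL-VALUED MCME *is NP-hard on integer matrices with $w\le2$ and at most two known entries per row.*

Our starting point is the standard encoding of a subset sum by a chain of partial sums. Del Pia and Khajavirad (2026) also reduce from a subset-sum problem to prove box-constrained quadratic programming hard at treewidth two. In their setting, continuous variables may be multiplied together. The MCME objective has no product of two distinct center coordinates, and columns interact only through the discrete choices of rows. We must therefore simulate products of exponentially large numbers by binary choices without raising the treewidth.

Let $Z_b$ be the set of odd integers of absolute value less than $2^b$, so that $Z_1=\{\pm1\}$. For $B=2^b$, the map $(\xi,\eta)\mapsto B\xi+\eta$ sends $Z_b^2$ into $Z_{2b}$. It is injective because two elements of $Z_b$ differ by an even number of absolute value less than $2B$. Since both sets have $B^2$ elements, it is a bijection.

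A *program of precision $b$* consists of a connected graph $G_Q$ of treewidth at most 2, whose vertices are variables, and an integer quadratic form
$$Q=\sum_u\lambda_uu^2+\sum_{uv\in E(G_Q)}\beta_{uv}\,uv .$$
Each variable is a *sign* ranging over $\{\pm1\}$, a *digit* ranging over $Z_b$, or *free* and ranging over $\mathbb R$. Free variables must be pairwise nonadjacent and have $\lambda_u\ge1$, so $\min Q$ is attained. Let $\|Q\|$ be one plus the sum of the absolute values of the coefficients, and let $|G_Q|$ be the number of vertices and edges.

**Lemma 10.** *Given a program $Q$ of precision $2b$ and an integer $t\ge1$, one can construct a program $Q'$ of precision $b$ with*
$$\min Q-1/t\le\min Q'\le\min Q .$$
*Moreover, $|G_{Q'}|=O(|G_Q|)$ and $\log\|Q'\|=O(\log\|Q\|+b+\log t+\log|G_Q|)$, and the construction takes time polynomial in these bounds.*

*Proof.* Set $B=2^b$, $M=\|Q\|$, $U=MB^2$ and $K=M+3tM^2U^4$. A *split* of an old digit $z$ is a pair $(\xi,\eta)$ of new digits in $Z_b$, with *penalty* $(z-B\xi-\eta)^2$. We construct $Q'$ in three steps.

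1. Give every old digit one split, called its *main* split.
2. For every old edge $e$ with a digit endpoint, write $e=zu$ with $z$ a digit. Give $z$ two further splits $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$. Replace the term $\beta_{zu}zu$ by $\beta_{zu}\tilde z_eu$, where $\tilde z_e=B\xi_1+\eta_2$.
3. Add $K$ times the sum of all penalties, and declare the old digits free.

**Structure.** Step 1 attaches pendant triangles. Step 2 replaces the edge $zu$ by the paths $z\xi_1u$ and $z\eta_2u$. It also joins $\eta_1$ to $z,\xi_1$ and joins $\xi_2$ to $z,\eta_2$. If we delete $zu$ last, every new vertex is attached to an existing clique of size at most two. Hence the graph remains connected and of treewidth at most 2. This is the reason for using two splits in Step 2: it keeps $\xi_1$ and $\eta_2$ nonadjacent.

Old digits are now adjacent only to new digits, and their squares have coefficients at least $K-M\ge1$. Thus $Q'$ is a program of precision $b$. The size bounds follow from the construction.

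**Value.** Any assignment of $Q$ extends to $Q'$ with the same value, by giving each split the true representation of its old digit. So $\min Q'\le\min Q$.

Conversely, take a minimizer of $Q'$, and let $\delta\ge0$ be the square root of the sum of its penalties. For an old digit $z$, let $\hat z=B\xi+\eta\in Z_{2b}$, where $(\xi,\eta)$ is its main split. For every other old variable, let $\hat u=u$. These values form an assignment of $Q$. We claim that
$$|u-\hat u|\le\delta,\qquad|\tilde z_e-\hat z|\le2U\delta,\qquad|\hat u|\le U .$$

The first bound follows from the penalty of the main split. For the second, suppose first that $\delta<1$. Every split of $z$ then represents an odd integer at distance less than 1 from $z$. There is only one such integer, so all splits of $z$ coincide and $\tilde z_e=\hat z$. If $\delta\ge1$, the bound holds because $|\tilde z_e|,|\hat z|<B^2\le U$.

The third bound is clear for signs and digits. An old free variable $x$ occurs in $Q'$ as $\lambda_xx^2+\Lambda x$ with $|\Lambda|\le MB^2$. At a minimizer, $|x|=|\Lambda|/(2\lambda_x)\le U$.

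These bounds imply
$$|u^2-\hat u^2|\le2U\delta+\delta^2,\qquad|\tilde z_eu-\hat z\hat u|\le|\tilde z_e|\,|u-\hat u|+|\tilde z_e-\hat z|\,|\hat u|\le3U^2\delta .$$
Terms without an old digit do not change. Therefore
$$\min Q'\ge\min Q-M(3U^2\delta+\delta^2)+K\delta^2=\min Q-3MU^2\delta+3t(MU^2\delta)^2\ge\min Q-\frac{3}{4t}.\qquad\square$$

*Proof of Theorem 9.* We reduce from PARTITION (Karp, 1972). Given positive integers $a_1,\dots,a_m$ with $m\ge3$, it asks for signs $\sigma_i$ with $\sum_ia_i\sigma_i=0$.

**Reaching precision one.** Let $b_0$ be the least power of two with $2^{b_0}>1+2\sum_ia_i$. Using digits $y_1,\dots,y_m\in Z_{b_0}$ and writing $y_{m+1}=y_1$, define
$$Q_0=\sum_{i=1}^m(y_{i+1}-y_i-2a_i\sigma_i)^2 .$$
Its graph is a cycle with a triangle on each edge, so $Q_0$ is a program. For a yes-instance, setting $y_i=1+2\sum_{j<i}a_j\sigma_j$ gives $Q_0=0$. For a no-instance, the expressions being squared are even integers with nonzero sum, so $\min Q_0\ge4$.

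Let $t=\log_2b_0$, and apply Lemma 10 with this $t$ exactly $t$ times. The constant factors accumulate to $2^{O(t)}=b_0^{O(1)}$, so the graph size and the bit lengths remain polynomial. We obtain a program $Q$ of precision one, whose digits we now regard as signs. It has $\min Q\le0$ for a yes-instance and $\min Q\ge3$ for a no-instance.

**Eliminating the free variables.** Write $\sigma_v$ for the value of a sign $v$. Minimizing over a free variable $x$ replaces its terms by $-\frac1{4\lambda_x}\left(\sum_v\beta_{xv}\sigma_v\right)^2$. An edge between two signs contributes
$$\beta\sigma_u\sigma_v=\tfrac12(1+\beta^2)-\tfrac12(\sigma_u-\beta\sigma_v)^2 .$$
We can thus compute a rational $\gamma$, rationals $\omega_c\in(0,1]$ and integer linear forms $L_c(\sigma)=\sum_{v\in I_c}\theta_{cv}\sigma_v$ such that
$$\min Q=\gamma-\max_\sigma\sum_c\omega_cL_c(\sigma)^2 .$$
Here $c$ ranges over the free variables and the edges between signs. Let $\Gamma$ be the bipartite graph joining each $c$ to the signs in $I_c$. It is a subdivision of $G_Q$, so it is connected and has treewidth at most 2.

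Set $m_c=|I_c|$, $R=2\sum_c\left(\sum_v|\theta_{cv}|\right)^2\ge2$ and $\rho_c=\lfloor R\sqrt{\omega_cm_c}\rfloor$. Then $0\le R^2\omega_c-\rho_c^2/m_c\le2R$, and $\sum_cL_c(\sigma)^2\le R/2$ for all $\sigma$. Hence
$$g(\sigma):=\sum_c\frac{\rho_c^2}{m_c}L_c(\sigma)^2$$
lies between $R^2\sum_c\omega_cL_c(\sigma)^2-R^2$ and $R^2\sum_c\omega_cL_c(\sigma)^2$. It follows that
$$\max g\ge R^2(\gamma-1)\ \text{ for a yes-instance},\qquad\max g\le R^2(\gamma-3)\ \text{ for a no-instance}. \tag{4}$$

**The matrix.** Let $\alpha_{cv}=\rho_c\theta_{cv}$, $T=\sum_{c,v}\alpha_{cv}^2$ and $H=T+1$, so that $|\alpha_{cv}|<H$. The columns are the vertices of $\Gamma$.

For each edge $cv$ of $\Gamma$, create two *ordinary* rows $r^+_{cv}$ and $r^-_{cv}$. The row $r^\pm_{cv}$ holds $\pm H$ in column $v$ and $\pm\alpha_{cv}$ in column $c$, and has no other known entry. For each column, also create $k-2$ *blocking* rows, known only in that column, with values $3H,5H,\dots,(2k-3)H$.

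The incidence graph arises from $\Gamma$ by replacing each edge with two paths of length two and adding pendant vertices. Its treewidth is at most 2.

**Correctness.** A sign vector $\sigma$ defines an assignment as follows. Put $r^+_{cv}$ in cluster 1 and $r^-_{cv}$ in cluster 2 if $\sigma_v=1$, and swap them otherwise. Put the blocking rows of each column into clusters $3,\dots,k$, one in each.

The columns $v$ then cost nothing. In a column $c$, cluster 1 holds the $m_c$ values $\alpha_{cv}\sigma_v$, and cluster 2 holds their negatives. With the means as centers, the total cost is
$$2T-2g(\sigma)<2H^2 .$$

Now consider an optimal solution. Two values that differ by at least $2H$ cost at least $2H^2$ if they share a column and a cluster, so this never happens. In each column, the blocking rows therefore occupy $k-2$ distinct clusters, and the ordinary rows known there use only the other two.

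The rows $r^+_{cv}$ and $r^-_{cv}$ lie in different clusters, so this pair of clusters is the same for columns $c$ and $v$. As $\Gamma$ is connected, it is the same for all columns, say $\{1,2\}$. In column $v$, no cluster contains both $H$ and $-H$. Thus all rows $r^+_{cv}$ of $v$ lie in one cluster, and all rows $r^-_{cv}$ in the other. The ordinary rows are consequently assigned according to some $\sigma$, and the optimum is $2T-2\max g$.

By (4), the optimum is at most $\ell=\lceil2T-2R^2(\gamma-1)\rceil$ exactly for the yes-instances. □

## 6. A Pathwidth-Based Exact Algorithm for Real-Valued MCME

The preceding reduction nests its gadgets to unbounded depth. On masks of bounded pathwidth, exact optimization is much faster than NP-hardness would suggest.

**Theorem 11.** *Let $h=\mathrm{pw}(G_I)+1$ and $N\ge2$.* REAL-VALUED MCME *can be solved exactly in time $2^{(O(kh\log N))^{h+1}}$ times a polynomial in the input length.*

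In particular, the problem is not NP-hard for any fixed $k$ and pathwidth unless all of NP has quasi-polynomial algorithms. We suppress polynomial factors in the input length for the rest of the section.

We need a multi-parameter form of the bound of Gusfield (1980) on parametric shortest paths. Bounds of this type are due to Barth et al. (2022) and to Chillara, Gajjar and Raja (see the discussion in arXiv:2612.23316). We claim no novelty for the following lemma, and we prove it in the form we use.

**Lemma 12.** *Consider an acyclic digraph with $M\ge2$ vertices, a source and a sink, whose paths have at most $m\ge2$ arcs. Let the arc lengths be rational affine functions of $y\in\mathbb R^p$, where $p\ge1$. In time $M^{O(p\log m)}$ one can compute a set of source–sink paths that contains a shortest one for every $y$, provided such a path exists.*

*Proof.* For fixed $y$, repeated squaring finds a shortest path in $\lceil\log_2m\rceil$ rounds. After round $j$ it stores, for each pair of vertices, a shortest path with at most $2^j$ arcs, if there is one. The next round chooses for each pair the best of at most $M$ concatenations, breaking ties by a fixed rule.

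Given the stored paths, a round depends on $y$ only through the signs of at most $M^4$ affine functions. These have $M^{O(p)}$ sign vectors, one for each face of the corresponding hyperplane arrangement. We list them by adding one function at a time and testing feasibility by linear programming. Branch over all sign vectors in each round, and collect the resulting paths. For every $y$, some branch reproduces the run on $y$. □

The algorithm keeps sets of assignments that contain a best one for every choice of the shared center coordinates. Bai et al. (2026) use such representative sets for planar k-means.

*Proof of Theorem 11.* Take a path-decomposition with bags of size at most $h$. Assign each known entry to a bag containing its row and column, and number the entries $1,\dots,N$ in bag order. The *span* of a vertex is the smallest interval containing the numbers of its entries. If a span contains position $i$, its vertex lies in the bag of entry $i$. Hence each position lies in at most $h$ spans.

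Let $J\subseteq[N]$ be an interval. A vertex whose span meets $J$ is *outer* for $J$ if its span contains an end of $J$, and *inner* otherwise. There are at most $2h$ outer vertices, and the span of each inner vertex lies inside $J$. A vertex that is inner for a subinterval of $J$ is also inner for $J$. The *depth* of $J$ is the largest number of inner spans through one position, so it is at most $h$.

Let $\varphi$ assign the inner and outer rows of $J$ to clusters, and let $x$ specify the center coordinates in the outer columns. Define $f_J(\varphi,x)$ as the cost of the entries in $J$, minimized over the center coordinates in the inner columns. A family $\mathcal F$ of assignments *represents* $J$ if, for all $\varphi$ and $x$, some $\varphi'\in\mathcal F$ agrees with $\varphi$ on the outer rows and has $f_J(\varphi',x)\le f_J(\varphi,x)$.

A family representing $[N]$ contains an optimal assignment, which we can identify by evaluating every member. We construct representing families by induction on the depth. At depth 0 there are no inner rows, so we list all of the at most $k^{2h}$ assignments. Now let $J$ have depth $r\ge1$.

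**Cutting $J$.** From left to right, cut $J$ into pieces $J_1,\dots,J_m$, each as long as possible subject to having depth less than $r$. This is possible because a single position has depth 0.

We claim that the span of an inner vertex $u$ of $J$ meets at most two pieces, which are then consecutive. Suppose it meets $J_{i-1}$ and $J_{i+1}$. It then contains the interval $J_i^+$ formed by $J_i$ and the next position. By maximality of $J_i$, some position lies in the spans of $r$ inner vertices of $J_i^+$. The vertex $u$ is outer for $J_i^+$, so it is not among them. Thus $J$ has depth at least $r+1$, a contradiction.

**Combining the pieces.** Recursively compute families $\mathcal F_i$ representing $J_i$. Call a sequence $(\varphi_1,\dots,\varphi_m)\in\prod_i\mathcal F_i$ *consistent* if consecutive members agree on their common rows. Since spans are intervals, a consistent sequence defines an assignment for $J$.

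These assignments represent $J$. To see this, fix $\varphi$ and $x$, and choose optimal center coordinates in the inner columns of $J$. For each $i$, keep the outer rows and outer center coordinates of $J_i$ fixed. Replace the assignment on $J_i$ by a member of $\mathcal F_i$ that is at least as good, and reoptimize the inner columns of $J_i$. Only inner vertices of $J_i$ change, and they affect no other piece. The result is consistent, leaves the outer vertices of $J$ unchanged, and costs no more.

**Pruning.** Fix one of the at most $k^{2h}$ assignments of the outer rows of $J$, and discard the members of each $\mathcal F_i$ that disagree with it. The consistent sequences are now the source–sink paths of a digraph with layers $\mathcal F_1,\dots,\mathcal F_m$.

Let $y$ list the entries of $x$ and their squares, so that its dimension is at most $4kh$. The cost of an entry in an outer column of $J$ is affine in $y$ and depends on a single $\varphi_i$. By the claim above, the optimal cost of an inner column of $J$ is a constant determined by at most two consecutive $\varphi_i$. We can therefore give the arcs lengths that are affine in $y$ and add up to $f_J$ along every source–sink path.

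Apply Lemma 12. The resulting paths, collected over all assignments of the outer rows, represent $J$.

**Running time.** Let $F_r\ge Nk^{2h}$ bound both the time and the size of the family for intervals of depth at most $r$. We may take $F_0=(Nk^h)^{O(1)}$ and
$$F_r\le NF_{r-1}+k^{2h}(NF_{r-1}+2)^{O(kh\log N)}\le F_{r-1}^{\,O(kh\log N)} .$$
Hence $\log F_h\le(O(kh\log N))^{h+1}$. This bound also covers the computation of the path-decomposition. □

## 7. Concluding Remarks

Bounded incidence treewidth allows near-optimal clustering into few clusters over the reals and over integer ranges of any size. For exact real-valued clustering with fixed $k\ge2$, treewidth two is already NP-hard, whereas every fixed pathwidth admits a quasi-polynomial algorithm.

Two questions remain. The first is whether Theorem 11 can be made polynomial for fixed $k$ and pathwidth. The second is whether Corollary 8 has an exact counterpart, that is, whether clustering bounded integer data with real centers is fixed-parameter tractable in the incidence treewidth.

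## References

Aloise, D., Deshpande, A., Hansen, P., and Popat, P. NP-hardness of Euclidean sum-of-squares clustering. *Mach. Learn.*, 75(2), 2009.

Bai, T., Fomin, F. V., and Xu, X. Exact Euclidean k-means: Faster in the plane, hard beyond it. arXiv:2612.26377, 2026.

Barth, F., Funke, S., and Proissl, C. An upper bound on the number of extreme shortest paths in arbitrary dimensions. In *ESA*, 2022.

Bhattacharya, A., Jaiswal, R., and Kumar, A. Faster algorithms for the constrained k-means problem. *Theory Comput. Syst.*, 62, 2018.

Bodlaender, H. L. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 25(6), 1996.

Bodlaender, H. L. and Kloks, T. Efficient and constructive algorithms for the pathwidth and treewidth of graphs. *J. Algorithms*, 21(2), 1996.

Bodlaender, H. L., Drange, P. G., Dregi, M. S., Fomin, F. V., Lokshtanov, D., and Pilipczuk, M. A $c^kn$ 5-approximation algorithm for treewidth. *SIAM J. Comput.*, 45(2), 2016.

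Braverman, V., Jiang, S. H.-C., Krauthgamer, R., and Wu, X. Coresets for clustering with missing values. In *NeurIPS*, 2021.

Del Pia, A. and Khajavirad, A. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595, 2026.

Eiben, E., Fomin, F. V., Golovach, P. A., Lochet, W., Panolan, F., and Simonov, K. EPTAS for k-means clustering of affine subspaces. In *SODA*, 2021.

Ganian, R., Hamm, T., Korchemna, V., Okrasa, K., and Simonov, K. The complexity of k-means clustering when little is known. In *ICML*, PMLR 162:6960–6987, 2022.

Grønlund, A., Larsen, K. G., Mathiasen, A., Nielsen, J. S., Schneider, S., and Song, M. Fast exact k-means, k-medians and Bregman divergence clustering in 1D. arXiv:1701.07204, 2017.

Gusfield, D. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

Har-Peled, S. and Kushal, A. Smaller coresets for k-median and k-means clustering. *Discrete Comput. Geom.*, 37(1), 2007.

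Inaba, M., Katoh, N., and Imai, H. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*, 1994.

Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

Mahajan, M., Nimbhorkar, P., and Varadarajan, K. The planar k-means problem is NP-hard. *Theor. Comput. Sci.*, 442, 2012.

Matoušek, J. On approximate geometric k-clustering. *Discrete Comput. Geom.*, 24(1), 2000.

Soheil, F., Simonov, K., and Friedrich, T. Binary k-center with missing entries: Structure leads to tractability. arXiv:2503.01445, 2025.

Wu, X. Optimal quantization by matrix searching. *J. Algorithms*, 12(4), 1991.
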